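## SYMMETRIC DUALITY FOR QUASICONVEX-QUASICONCAVE PROGRAMS BY INVEX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that every continuous quasiconvex-quasiconcave kernel on a product of two finite-dimensional convex bodies is a uniform limit of polynomials that are invex in one variable and incave in the other. The Mond–Weir symmetric dual programs of these polynomials satisfy weak and strong duality. The polynomials obey a two-sided gradient domination inequality whose constants do not depend on the dimensions and, for Lipschitz kernels, have optimal order. Approximability on every product of smaller convex bodies characterizes the quasiconvex-quasiconcave kernels. In multiobjective programs, one approximation serves any linearly independent family of weights whose weighted kernels are quasiconvex-quasiconcave. An example with three objectives and four weights shows that invex-incave approximation can fail without independence.

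**Keywords and phrases.** Symmetric duality, multiobjective, quasiconvexity, invexity, gradient domination.

2020 Mathematics Subject Classification. Primary 90C46, 90C29, 90C47.

**1. Introduction.** Symmetric dual programs go back to Dorn [6] and to Dantzig, Eisenberg, and Cottle [4], whose kernels are convex-concave. Mond and Weir [13] admitted pseudoconvex-pseudoconcave kernels, Weir and Mond [18] several objectives, and Mond and Schechter [12] support function terms. Yang, Wang, and Li [20] combined these features under generalized invexity. In effect, their hypothesis says that a point which is stationary for the weighted kernel in either variable is globally optimal in that variable. Quantitative forms of this condition are now standard in nonconvex minimax optimization [5, 17, 19].

Minimax theory works with a different class, the quasiconvex-quasiconcave kernels of Sion [16], for which Passy and Prisman [15] gave a duality framework. Such a kernel need not be differentiable, and it may be constant on open sets far from any optimum. Duality based on stationarity then fails.

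In this paper, we show that on products of convex bodies the uniform closure of the class used in [20] contains every continuous kernel of Sion's class. For functions of a single vector variable, approximation of this kind is classical; see Kannai [9] and Mas-Colell [11], and also [2, 14]. For a kernel, the difficulty is that repairing the sections in one variable disturbs the sections in the other. We make the two repairs on regions that meet only near a saddle point.

Section 3 contains the approximation theorem, with dimension-free constants of optimal order. Section 4 derives weak and strong duality for the approximating programs, proves a converse, and examines the role of the weights. The construction starts from a saddle point, so it is an existence result and not an algorithm. The approximating kernels are not claimed to be quasiconvex-quasiconcave.

**2. Notation and preliminaries.** A *convex body* is a compact convex set with nonempty interior, and $|\cdot|$ is the Euclidean norm. The support function of a compact convex set $C$ is written $s(x\mid C)$. A *weight* is a vector $\lambda\in R^k$ with positive entries whose sum is $1$. We put $t_+=\max\{t,0\}$. Differentiability on a closed set means differentiability on a neighborhood of it.

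**DEFINITION 2.1.** Let $X\subset R^n$ and $Y\subset R^m$ be convex. A continuous function $F:X\times Y\to R$ is a *Sion kernel* if every $F(\cdot,y)$ is quasiconvex and every $F(x,\cdot)$ is quasiconcave.

We use two published results. A Sion kernel on a product of convex bodies has a saddle point [16]. A feasible point that optimizes a positively weighted sum of the objectives is properly efficient in the sense of Geoffrion [7].

For a $C^1$ function $g$ on a product of convex bodies $X\times Y$, define the residuals
$$R_X(x,y)=\max_{x'\in X}(x-x')^T\nabla_xg(x,y),\qquad R_Y(x,y)=\max_{y'\in Y}(y'-y)^T\nabla_yg(x,y). \tag{2.1}$$
They are nonnegative, and they vanish exactly when the corresponding first-order optimality condition holds.

**DEFINITION 2.2.** The function $g$ is *invex-incave* on $X\times Y$ if $R_X(x,y)=0$ implies that $x$ minimizes $g(\cdot,y)$ on $X$, and $R_Y(x,y)=0$ implies that $y$ maximizes $g(x,\cdot)$ on $Y$.

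This is the constrained form of invexity [8, 10]. The first condition holds if and only if, for each $v\in Y$, there is a function $\eta$ with $\eta(x,u)+u\in X$ such that
$$\eta(x,u)^T\nabla_xg(u,v)\ge0\implies g(x,v)\ge g(u,v)\qquad(x,u\in X). \tag{2.2}$$
Indeed, if $R_X(u,v)=0$, the premise of (2.2) holds for every such $\eta$. Conversely, one may take $\eta(x,u)=x'-u$, where $x'$ attains $R_X(u,v)$. Condition (2.2) is the $\eta$-pseudoconvexity used in [20], with $X$ in place of the orthant.

Our approximations have a stronger property.

**DEFINITION 2.3.** Let $X,Y$ be closed convex sets and let $\delta>0$. A $C^2$ function $g$ is *$\delta$-regular* on $X\times Y$, with *center* $(x^*,y^*)\in\operatorname{int}(X\times Y)$, if $\nabla g(x^*,y^*)=0$ and the following conditions hold.

(a) For each $y\in Y$ there is a compact convex set $X_y\subset X$ containing $x^*$ such that $\exp(g(\cdot,y)/\delta)$ has a positive definite Hessian on $X_y$, and
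$$(x-x^*)^T\nabla_xg(x,y)\ge\delta/2\qquad(x\in X\setminus X_y). \tag{2.3}$$

(b) For each $x\in X$ there is a compact convex set $Y_x\subset Y$ containing $y^*$ such that $\exp(-g(x,\cdot)/\delta)$ has a positive definite Hessian on $Y_x$, and
$$(y^*-y)^T\nabla_yg(x,y)\ge\delta/2\qquad(y\in Y\setminus Y_x). \tag{2.4}$$

We call $g$ *regular* if it is $\delta$-regular for some $\delta$. Convexity after exponentiation is the $r$-convexity of Avriel [1]. Here it is required only on part of each section.

**LEMMA 2.4.** *Let $g$ be $\delta$-regular on $X\times Y$, let $S\subset X$ be convex with $x^*\in S$, and let $u\in X$, $v\in Y$, $x\in S\setminus\{u\}$. Put*
$$\rho=\sup_{x'\in S}(u-x')^T\nabla_xg(u,v),\qquad \Delta=g(u,v)-g(x,v).$$
*If $\Delta\ge0$, then $\rho>0$ and $\rho\ge\frac12\min\{\delta,\Delta\}$. The symmetric statement holds for maximization in the second variable.*

**PROOF.** If $u\notin X_v$, then $\rho\ge\delta/2$ by (2.3).

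Let $u\in X_v$, and let $x'$ be the point of $[x^*,x]\cap X_v$ nearest to $x$. By (2.3), $g(x',v)\le g(x,v)$, strictly unless $x'=x$. Strict convexity of $\exp(g(\cdot,v)/\delta)$ on $X_v$ gives
$$e^{-\Delta/\delta}\ge e^{(g(x',v)-g(u,v))/\delta}\ge1-\delta^{-1}(u-x')^T\nabla_xg(u,v).$$
One of these inequalities is strict because $x\ne u$. Hence $\rho>\delta(1-e^{-\Delta/\delta})$. Finally, $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$. □

In particular, a $\delta$-regular function on a product of convex bodies is invex-incave, has unique best responses, and satisfies
$$\begin{aligned}R_X(x,y)&\ge\tfrac12\min\Big\{\delta,\ g(x,y)-\min_Xg(\cdot,y)\Big\},\\ R_Y(x,y)&\ge\tfrac12\min\Big\{\delta,\ \max_Yg(x,\cdot)-g(x,y)\Big\}.\end{aligned} \tag{2.5}$$
Thus, once a residual is below $\delta/2$, the corresponding optimality gap is at most twice that residual. Up to the factor $2$, this is the estimate satisfied by a convex-concave kernel.

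**3. Invex approximation.** After rescaling, we may assume that $X$ and $Y$ have diameter at most $1$.

**THEOREM 3.1** (approximation). *Let $F$ be a Sion kernel on a product of convex bodies $X\subset R^n$, $Y\subset R^m$ of diameter at most $1$. Let $\varepsilon>0$ and $0<r\le1$ satisfy*
$$|F(x,y)-F(x',y')|\le\varepsilon\quad\text{whenever }|x-x'|\le r,\ |y-y'|\le r. \tag{3.1}$$
*Then there is a polynomial $g$ with $|g-F|\le13\varepsilon$ on $X\times Y$ that is $\delta$-regular on $X\times Y$, where*
$$\delta=\frac{2\varepsilon}{\log(100/r)}. \tag{3.2}$$
*In particular, $g$ is invex-incave and satisfies (2.5).*

By uniform continuity, a suitable $r$ exists for every $\varepsilon$. The idea of encoding finitely many convex level sets in one convex function is familiar from [9, 11]. Here the encoding is made monotone along rays in the other variable, and it is then cut off.

**PROOF.** Subtract the saddle value from $F$. Choose an interior point of $X\times Y$ close to a saddle point, and translate it to the origin. We may then assume that
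$$F(0,y)<\varepsilon,\qquad F(x,0)>-\varepsilon\qquad(x\in X,\ y\in Y). \tag{3.3}$$
Both bodies now lie in unit balls about the origin.

Let $\pi:R^n\to X$ be the radial retraction, so that $\pi(x)$ is the point of $[0,x]\cap X$ nearest to $x$. It is continuous because $0\in\operatorname{int}X$. Let $\pi':R^m\to Y$ be the corresponding map for $Y$.

Fix $0<\beta\le r/100$, and put
$$\sigma=2\varepsilon,\qquad\delta=\sigma/\log(1/\beta).$$
Choose an integer $N\ge1$ with $(N-1)\sigma\ge\max|F|$. Then choose $0<\zeta\le\beta^{N+1}$ so small that
$$|\pi(x+|x|z)-x|\le r/4,\qquad|\pi'(y+|y|z')-y|\le r/4 \tag{3.4}$$
for $x\in X$, $y\in Y$, and $|z|,|z'|\le\zeta$.

*Step 1. A convex encoding of the positive levels.* For $x\in R^n$, define the compact convex sets
$$B_j(x)=\{y\in Y:F(\pi(x),y)\ge j\sigma\}\quad(1\le j\le N),\qquad B_0(x)=\operatorname{conv}(\{0\}\cup B_1(x)).$$
They decrease with $j$. By (3.1) and (3.3), $B_1(x)$ is empty when $|x|\le r$.

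They also increase along rays:
$$B_j(tx)\subset B_j(x)\qquad(0\le t\le1). \tag{3.5}$$
Indeed, $\pi(tx)\in[0,\pi(x)]$. If $j\ge1$ and $F(\pi(tx),y)\ge j\sigma>F(0,y)$, then quasiconvexity forces $F(\pi(x),y)\ge j\sigma$. The case $j=0$ follows from the case $j=1$.

For $y\in R^m$, put $d_j(x,y)=\operatorname{dist}(y,B_j(x))$ if $B_j(x)$ is nonempty, and $d_j(x,y)=1+|y|$ otherwise. The distance from $y$ to a nonempty subset of $Y$ never exceeds $1+|y|$. Hence (3.5) shows that $d_j(tx,y)$ is nonincreasing in $t\ge0$. Each $d_j$ is convex and $1$-Lipschitz in $y$. It is jointly lower semicontinuous, since $B_j$ has a closed graph. Set
$$H_0(x,y)=\sum_{j=0}^N\beta^jd_j(x,y).$$

Let $\omega_n$ and $\omega_m$ be even $C^\infty$ probability densities on $R^n$ and $R^m$, supported in the balls of radius $\zeta$. Define
$$H(x,y)=\iint H_0(x+|x|z,\,y+z')\,\omega_n(z)\,\omega_m(z')\,dz\,dz'+\beta^{N+1}\sqrt{1+|y|^2}.$$
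For $|x|<r/2$, this function is independent of $x$, and it is smooth and even in $y$. For $x\ne0$, the substitutions $\xi=x+|x|z$ and $\xi'=y+z'$ move $x$ and $y$ into the smooth densities. Thus $H$ is positive and $C^\infty$ on $R^n\times R^m$.

For fixed $z$, the map $x\mapsto x+|x|z$ is positively homogeneous, so the monotonicity along rays is preserved. We obtain
$$x^T\nabla_xH\le0,\qquad|\nabla_yH|\le2,\qquad\nabla_{yy}H\text{ is positive definite}. \tag{3.6}$$
Write $\bar H(x,y)=\int H_0(x+|x|z,y)\,\omega_n(z)\,dz$. Jensen's inequality and the Lipschitz bound give
$$\bar H\le H\ \text{ everywhere},\qquad H\le\bar H+4\beta^{N+1}\ \text{ for }|y|\le1. \tag{3.7}$$
Since $d_0(x,0)=0$ and $d_j(x,0)\le1$, it follows that
$$H(x,0)\le2\beta. \tag{3.8}$$

*Step 2. The cutoff.* Suppose that $H(x,y)\ge8\beta$. By (3.8), $H(x,y)-H(x,0)\ge\frac34H(x,y)$. Convexity and the Lipschitz bound then give
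$$y^T\nabla_yH\ge\tfrac34H,\qquad H\le3|y|\qquad\text{wherever }H\ge8\beta. \tag{3.9}$$
Choose a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,8\beta]$ and to $0$ on $[16\beta,\infty)$. Put
$$\widehat H=\chi(H)H+3(1-\chi(H))|y|.$$
By (3.9), $\widehat H$ is $C^\infty$ and $\widehat H\ge H$. On $X\times Y$ we also have $\widehat H\le3$.

For fixed $y$, the derivative of the defining expression with respect to $H$ is
$$\chi(H)+\chi'(H)(H-3|y|)\ge\chi(H)\ge0.$$
Therefore (3.6) and (3.9) imply
$$x^T\nabla_x\widehat H\le0\ \text{ everywhere},\qquad y^T\nabla_y\widehat H\ge\tfrac34\widehat H\ \text{ wherever }H\ge8\beta. \tag{3.10}$$

Repeat Steps 1 and 2 for $-F$, with the two variables interchanged. The level sets are now
$$A_j(y)=\{x\in X:F(x,\pi'(y))\le-j\sigma\},\qquad A_0(y)=\operatorname{conv}(\{0\}\cup A_1(y)).$$
Call the resulting functions $J$ and $\widehat J$. In particular,
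$$y^T\nabla_y\widehat J\le0\ \text{ everywhere}. \tag{3.11}$$
Moreover, $\widehat J=3|x|$ wherever $J\ge16\beta$, and $\widehat J$ is independent of $y$ for $|y|<r/2$. Define
$$g_0=\delta\log\big(\widehat J/\widehat H\big). \tag{3.12}$$

*Step 3. The error.* Let $(x,y)\in X\times Y$ and $1\le j\le N$. Put $P=-\delta\log\widehat H(x,y)$, and let $\xi=x+|x|z$ with $|z|\le\zeta$.

If $F(x,y)\ge(j+1)\sigma$, then (3.1) and (3.4) give $y\in B_j(\xi)$. Thus $d_0,\dots,d_j$ vanish at $(\xi,y)$, while the remaining $d_i$ are at most $2$. By (3.7), $H\le7\beta^{j+1}$. Hence $\widehat H=H\le\beta^j$, and $P\ge j\sigma$.

If $F(x,y)\le(j-1)\sigma$, then (3.1) and (3.4) give $d_j(\xi,y)\ge r$. Hence $\widehat H\ge H\ge r\beta^j\ge\beta^{j+1}$, and $P\le(j+1)\sigma$.

Apply the second estimate with the least admissible $j$ to obtain $P\le F_++3\sigma$. If $F\ge2\sigma$, apply the first with $j=\lfloor F/\sigma\rfloor-1$ to obtain $P\ge F-2\sigma$. If $F<2\sigma$, use $P\ge-\delta\log3\ge-\sigma$. In all cases,
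$$|-\delta\log\widehat H-F_+|\le3\sigma.$$
Likewise $|-\delta\log\widehat J-(-F)_+|\le3\sigma$. Consequently,
$$|g_0-F|\le12\varepsilon\quad\text{on }X\times Y. \tag{3.13}$$

*Step 4. Separation of the two constructions.* We claim that, for $(x,y)\in X\times Y$,
$$H(x,y)\le16\beta\ \text{ and }\ J(x,y)\le16\beta\quad\implies\quad|x|\le16\beta\ \text{ and }\ |y|\le16\beta. \tag{3.14}$$
Assume the left side. By (3.7) and its analogue for $J$, there are $z,z'$ of norm at most $\zeta$ such that, with $x'=\pi(x+|x|z)$ and $y'=\pi'(y+|y|z')$, we can find
$$y_1\in B_0(x'),\quad x_1\in A_0(y'),\qquad|y-y_1|\le16\beta,\quad|x-x_1|\le16\beta. \tag{3.15}$$
By (3.4), $|x_1-x'|\le r$ and $|y_1-y'|\le r$.

Suppose that $y_1\ne0$. Then $y_1\in[0,b]$ for some $b\in Y$ with $F(x',b)\ge2\varepsilon$. Hence
$$F(x_1,b)\ge\varepsilon>F(0,b).$$
In particular $x_1\ne0$. So $x_1\in[0,a]$ for some $a\in X$ with $F(a,y')\le-2\varepsilon$, and
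$$F(a,y_1)\le-\varepsilon<F(a,0).$$
Quasiconvexity of $F(\cdot,b)$ on $[0,a]$ now gives $F(a,b)\ge\varepsilon$. Quasiconcavity of $F(a,\cdot)$ on $[0,b]$ gives $F(a,b)\le-\varepsilon$. This is a contradiction. Thus $y_1=0$, and by symmetry $x_1=0$. This proves (3.14).

*Step 5. Regularity.* For $x\in X$, let
$$Y_x=\{y\in Y:H(x,y)\le8\beta\}.$$
This set is compact and convex, and it contains $0$.

Let $y\in Y_x$. If $J(x,y)>16\beta$, then $\widehat J=3|x|$ near $(x,y)$. Otherwise (3.14) gives $|y|<r/2$. In either case $\widehat J(x,\cdot)$ is constant near $y$. The functions $\widehat H$ and $H$ agree, together with all their derivatives, wherever $H\le8\beta$. Therefore
$$\nabla_{yy}\,e^{-g_0/\delta}=\nabla_{yy}H/\widehat J\quad\text{is positive definite on }Y_x. \tag{3.16}$$
For $y\in Y\setminus Y_x$, (3.10) and (3.11) give
$$-y^T\nabla_yg_0=\delta\left(\frac{y^T\nabla_y\widehat H}{\widehat H}-\frac{y^T\nabla_y\widehat J}{\widehat J}\right)\ge\tfrac34\delta. \tag{3.17}$$
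The symmetric statements hold with $X_y=\{x\in X:J(x,y)\le8\beta\}$.

Near the origin, $\widehat H$ is an even function of $y$ alone and $\widehat J$ is an even function of $x$ alone. Hence $\nabla g_0(0,0)=0$, and $g_0$ is $\delta$-regular with center $(0,0)$.

*Step 6. Passage to a polynomial.* Take $\beta=r/100$. Approximate $g_0$ in $C^2(X\times Y)$ by a polynomial, and subtract the linear part of this polynomial at the origin. The result $g$ has $\nabla g(0,0)=0$ and can be made arbitrarily close to $g_0$ in $C^2(X\times Y)$.

Condition (3.16) persists for $g$, because $\{(x,y)\in X\times Y:H\le8\beta\}$ is compact. Inequality (3.17) persists with $\delta/2$ in place of $3\delta/4$. The same holds in the first variable. Thus $g$ is $\delta$-regular, and (3.13) gives $|g-F|\le13\varepsilon$. □

The programs in [20] use kernels defined on the whole space. The same construction provides these.

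**THEOREM 3.2** (globally regular approximation). *Let $F$ be a Sion kernel on a product of convex bodies $X\times Y$, and let $\varepsilon>0$. There is a $C^\infty$ function $g$, regular on $R^n\times R^m$ and with center in $\operatorname{int}(X\times Y)$, such that $|g-F|\le12\varepsilon$ on $X\times Y$.*

**PROOF.** Rescale, choose $r$ satisfying (3.1), and use the function $g_0$ of (3.12). Steps 1 and 2 were carried out on the whole space, and (3.13) holds for every $\beta\le r/100$.

The retractions are uniformly continuous on bounded sets and fix $X$ and $Y$. Hence, for sufficiently small $\beta$ and $\zeta$, (3.4) holds whenever $\operatorname{dist}(x,X)\le16\beta$ and $\operatorname{dist}(y,Y)\le16\beta$. By (3.15), every point of $R^n\times R^m$ satisfying the hypothesis of (3.14) meets these conditions. Thus (3.14) holds everywhere.

Step 5 now applies with $R^n$ and $R^m$ in place of $X$ and $Y$. The sets $X_y$ and $Y_x$ are still compact, since $J(\cdot,y)$ and $H(x,\cdot)$ tend to infinity at infinity. □

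Suppose that (3.1) holds with $r=\varepsilon$ for every $\varepsilon\le1$, as it does for a normalized Lipschitz kernel. Then Theorem 3.1 achieves accuracy $\alpha$ with $\delta$ of order $\alpha/\log(1/\alpha)$. This order cannot be improved, even for a kernel that depends on only one variable.

**THEOREM 3.3** (sharpness). *Let $X=Y=[0,1]$, $0<\alpha<1/30$, and $F(x,y)=\min\{x,4\alpha\}$. If a $C^1$ function $g$ satisfies $|g-F|\le\alpha$ and (2.5), then*
$$\delta\le\frac{4\alpha}{\log(1/(4\alpha))}.$$

**PROOF.** Put $\psi=g(\cdot,0)$. On $[4\alpha,1]$ we have $\psi-\min\psi\ge2\alpha$, so $R_X\ge\frac12\min\{\delta,2\alpha\}>0$ there. Thus $\psi'$ does not vanish on this interval, and $\psi'(1)>0$. Hence $\psi'>0$ and $R_X=x\psi'(x)$ throughout $[4\alpha,1]$. Integration gives
$$2\alpha\ge\psi(1)-\psi(4\alpha)\ge\tfrac12\min\{\delta,2\alpha\}\log\frac1{4\alpha}.$$
The logarithm exceeds $2$, so the minimum equals $\delta$, and the bound follows. □

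**4. Symmetric duality.** Let $X\subset R^n$ and $Y\subset R^m$ be closed convex sets, and fix a weight $\lambda$. We study the following pair.

Primal (VP),
$$\text{minimize }\big(f_i(x,y)+s(x\mid C_i)-y^Tz_i\big)_{i=1}^k \tag{4.1}$$
subject to

(1) $(y'-y)^T\sum_i\lambda_i(\nabla_yf_i(x,y)-z_i)\le0$ for all $y'\in Y$,

(2) $x\in X$, and $z_i\in D_i$ for all $i$,

(3) $y\in Y$.

Dual (VD),
$$\text{maximize }\big(f_i(u,v)-s(v\mid D_i)+u^Tw_i\big)_{i=1}^k \tag{4.2}$$
subject to

(4) $(x'-u)^T\sum_i\lambda_i(\nabla_xf_i(u,v)+w_i)\ge0$ for all $x'\in X$,

(5) $v\in Y$, and $w_i\in C_i$ for all $i$,

(6) $u\in X$.

The sets $C_i$ and $D_i$ are compact and convex. When $X$ and $Y$ are the nonnegative orthants and (3), (6) are deleted, this is the pair of [20] with $\lambda$ fixed.

The *vector kernel* of the pair has components
$$K_i(x,y)=f_i(x,y)+s(x\mid C_i)-s(y\mid D_i). \tag{4.3}$$
We approximate $K$ as a whole, so the support function terms are absorbed into the new smooth kernel. For a smooth map $G$, write $(\mathrm{VP})_G$ and $(\mathrm{VD})_G$ for the pair with $f_i=G_i$, $C_i=\{0\}$, and $D_i=\{0\}$.

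We treat two settings together.

(A) $X$ and $Y$ are convex bodies, and $Z=X\times Y$.

(B) $X$ and $Y$ are the nonnegative orthants, (3) and (6) are deleted, and $Z$ is any compact subset of $X\times Y$.

**THEOREM 4.1** (weak duality). *In setting (A) or (B), let $K:X\times Y\to R^k$ be continuous. Let $\lambda^1,\dots,\lambda^p$ be linearly independent weights such that each $(\lambda^j)^TK$ is a Sion kernel, and let $\varepsilon>0$. Then there is a map $G$ with $|G_i-K_i|\le\varepsilon$ on $Z$ for all $i$, with the following properties.*

(i) *In setting (A), $G$ is polynomial and each $(\lambda^j)^TG$ is regular on $X\times Y$. In setting (B), $G$ is $C^\infty$ and each $(\lambda^j)^TG$ is regular on $R^n\times R^m$, with center in $\operatorname{int}(X\times Y)$.*

(ii) *For each $\lambda=\lambda^j$, if $(x,y)$ is feasible for $(\mathrm{VP})_G$ and $(u,v)$ is feasible for $(\mathrm{VD})_G$, then*
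$$\lambda^TG(u,v)\le\lambda^TG(x,y). \tag{4.4}$$
*In particular, $G_i(x,y)\le G_i(u,v)$ for all $i$ is possible only if $G(x,y)=G(u,v)$.*

**PROOF.** In setting (B), enlarge $Z$ to a product of cubes in the orthants. Choose a polynomial map $\widetilde K$ close to $K$ on $Z$. By Theorem 3.1 or Theorem 3.2, choose regular functions $g^j$ close to $(\lambda^j)^TK$ on $Z$.

Linear independence gives vectors $e^1,\dots,e^p$ such that $(\lambda^i)^Te^j$ is $1$ for $i=j$ and $0$ otherwise. Put
$$G=\widetilde K+\sum_{j=1}^p\big(g^j-(\lambda^j)^T\widetilde K\big)e^j.$$
Then $(\lambda^j)^TG=g^j$, and $G$ is as close to $K$ on $Z$ as we wish. This proves (i).

Let $g=g^j$. Constraint (4) and Lemma 2.4, with $S=X$, give $g(u,v)\le g(x,v)$. Constraint (1) and the symmetric form of the lemma give $g(x,v)\le g(x,y)$. This proves (4.4). The last assertion follows because $\lambda>0$. □

**THEOREM 4.2** (strong duality). *Let $G$ be as in Theorem 4.1, fix $\lambda=\lambda^j$, and let $(x^*,y^*)$ be the center of $g=\lambda^TG$. Then $(x^*,y^*)$ is a properly efficient solution of both $(\mathrm{VP})_G$ and $(\mathrm{VD})_G$, with the same objective vector. It is the unique optimizer of the weighted objective in each program. At this point $\nabla_{xx}g$ is positive definite and $\nabla_{yy}g$ is negative definite.*

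**PROOF.** Since $\nabla g(x^*,y^*)=0$, the center is feasible for both programs, with objective vector $G(x^*,y^*)$. By (4.4), it optimizes both weighted objectives. It is therefore properly efficient for both.

By Lemma 2.4, $x^*$ is the unique minimizer of $g(\cdot,y^*)$ and $y^*$ is the unique maximizer of $g(x^*,\cdot)$. In setting (B), these statements hold on the whole space. Every primal feasible point satisfies
$$g(x,y)\ge g(x,y^*)\ge g(x^*,y^*).$$
Equality throughout forces first $x=x^*$ and then $y=y^*$. The dual program is treated in the same way.

Because the gradient vanishes at the center, the Hessians in Definition 2.3 are there positive multiples of $\nabla_{xx}g$ and $-\nabla_{yy}g$. This gives the last assertion. □

The next theorem shows that Sion's class is the largest one for which such approximation is possible on every product of smaller convex bodies.

**THEOREM 4.3** (characterization). *Let $F$ be continuous on a product of convex bodies $X\times Y$. The following are equivalent.*

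(i) *$F$ is a Sion kernel.*

(ii) *For all convex bodies $X'\subset X$ and $Y'\subset Y$, the restriction of $F$ to $X'\times Y'$ is a uniform limit of polynomials that are invex-incave on $X'\times Y'$.*

(iii) *For all such $X'$ and $Y'$, this restriction is a uniform limit of $C^1$ functions $g$ for which the scalar programs $(\mathrm{VP})_g$ and $(\mathrm{VD})_g$ on $X'\times Y'$ satisfy weak duality.*

**PROOF.** Theorem 3.1 shows that (i) implies (ii). For an invex-incave kernel, feasibility gives $g(u,v)\le g(x,v)\le g(x,y)$. Hence (ii) implies (iii).

Assume (iii), and suppose that some $F(\cdot,y_0)$ is not quasiconvex. Then there are $a,b\in X$, a point $c$ strictly between them, and $\gamma>0$ such that
$$M=\max\{F(a,y_0),F(b,y_0)\},\qquad F(c,y_0)=M+5\gamma.$$
Let $\Pi$ be the hyperplane through $c$ orthogonal to $b-a$. Let $X'$ consist of the points of $X$ within distance $t$ of $[a,b]$, and $Y'$ of the points of $Y$ within distance $t$ of $y_0$. For small $t>0$,
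$$F>M+4\gamma\ \text{ on }(X'\cap\Pi)\times Y',\qquad F<M+\gamma\ \text{ on }\{a,b\}\times Y'.$$
Choose $g$ as in (iii) with $|g-F|<\gamma$, and put $\psi=g(\cdot,y_0)$.

A maximizer of $g(a,\cdot)$ on $Y'$ gives a primal feasible point with value below $M+2\gamma$. By weak duality, $\psi$ has no stationary point for minimization over $X'$ in the compact set
$$W=\{x\in X':\psi(x)\ge M+2\gamma\}.$$
Put $d(x)=\operatorname{proj}_{X'}(x-\nabla\psi(x))-x$. This map is continuous, vanishes only at stationary points, and satisfies $\nabla\psi^Td\le-|d|^2$. Hence $\nabla\psi^Td\le-\mu$ on $W$ for some $\mu>0$. Define
$$\theta=\min\{1,(\psi-M-2\gamma)_+/\gamma\},\qquad T(x)=x+\tau\theta(x)d(x).$$
For small $\tau\in(0,1]$, the continuous map $T:X'\to X'$ satisfies $\psi(Tx)\le\psi(x)-\tau\mu\theta(x)/2$, and it fixes $a$ and $b$.

A sufficiently high iterate of $T$ therefore carries $[a,b]$ to a path from $a$ to $b$ on which $\psi\le M+3\gamma$. This path must meet $\Pi$, where $\psi>M+3\gamma$, which is a contradiction. Quasiconcavity in $y$ follows by symmetry. □

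Finally, we show that the independence assumption in Theorem 4.1(i) cannot be dropped, even when every weighted kernel is a smooth Sion kernel.

**THEOREM 4.4** (dependent weights). *Let $X=Y=[-5,5]$. There is a $C^\infty$ map $K:X\times Y\to R^3$ such that $\lambda^TK$ is a Sion kernel for every $\lambda\ge0$, and such that the following holds. If $G$ is $C^1$ and $|G_i-K_i|<1/32$ for all $i$, then $\lambda^TG$ fails to be invex-incave for at least one of the four weights*
$$\tfrac1{32}(13,1,18),\quad\tfrac1{32}(15,3,14),\quad\tfrac1{32}(1,13,18),\quad\tfrac1{32}(3,15,14). \tag{4.5}$$

**PROOF.** Let $\varphi$ be a nondecreasing $C^\infty$ function with $\varphi=0$ on $[-4,4]$ and $\varphi(\pm5)=\pm1$. Put $a=(4,-4,0)$, $p=(2,2,1)$, $q=(1,1,2)$, and
$$K(x,y)=\varphi(x)(a+yp)+\varphi(y)(a+xq).$$
For $\lambda\ge0$ we have $|\lambda^Ta|\le4\min\{\lambda^Tp,\lambda^Tq\}$, and
$$\partial_x(\lambda^TK)=\varphi'(x)\,\lambda^T(a+yp)+\varphi(y)\,\lambda^Tq.$$
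This derivative is nonnegative for $y\ge4$ and nonpositive for $y\le-4$. For fixed $|y|\le4$, it does not change sign. Thus every section in $x$ is monotone, and by the same argument so is every section in $y$. Hence $\lambda^TK$ is a Sion kernel.

Suppose that $G$ is as in the statement and that $\lambda^TG$ is invex-incave for all four weights. Put $\nu=(-1,-1,2)$, $\ell_1=(14,2,16)$, and $\ell_2=(2,14,16)$. The weights (4.5) are $\lambda_j^\pm=(\ell_j\pm\nu)/32$.

On the line containing an edge of the square $[-1,1]^2$, the kernel has the form $K=\varphi(t)h$, where $t$ is the coordinate along that line. The vectors $h$ are as follows.

| Edge | $t$ | $h$ | $j$ with $\ell_j^Th=0$ | $\nu^Th$ |
|---|---|---|---|---|
| $y=-1$ | $x$ | $a-p$ | $1$ | $2$ |
| $x=1$ | $y$ | $a+q$ | $2$ | $2$ |
| $y=1$ | $x$ | $a+p$ | $2$ | $-2$ |
| $x=-1$ | $y$ | $a-q$ | $1$ | $-2$ |

Fix an edge and one of its two weights $\lambda=\lambda_j^\pm$, so that $|\lambda^Th|=1/16$. Let $\psi(t)$ be the restriction of $\lambda^TG$ to the line. We claim that on $[-1,1]$ the derivative $\psi'$ is nonzero and has the sign of $\lambda^Th$.

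Reflecting $t$ if necessary, assume that $\lambda^Th=1/16$. Then
$$\psi(-5)<-\tfrac1{32}<\psi(t)<\tfrac1{32}<\psi(5)\qquad(|t|\le1).$$
Suppose that $\psi'(t_0)\le0$ with $|t_0|\le1$. On a horizontal line, the maximum of $\psi$ over $[-5,t_0]$ is attained at a zero of $\psi'$ that is not a global minimizer. On a vertical line, the minimum over $[t_0,5]$ is attained at a zero of $\psi'$ that is not a global maximizer. Both contradict Definition 2.2, and the claim follows.

Since $\nu=16(\lambda_j^+-\lambda_j^-)$, the derivative $\partial_t(\nu^TG)$ has the strict sign of $\nu^Th$ on each edge. By the table, $\nu^TG$ increases strictly along the whole counterclockwise boundary of the square. This is impossible. □

We do not know whether, for two objectives, all weights can always be treated at once.

**5. Special cases.**

(i) Suppose that $\sum_i\lambda_i(f_i(\cdot,y)+(\cdot)^Tw_i)$ is quasiconvex for all $y\in Y$ and $w_i\in C_i$, and that $\sum_i\lambda_i(f_i(x,\cdot)-(\cdot)^Tz_i)$ is quasiconcave for all $x\in X$ and $z_i\in D_i$. These are the quasiconvex counterparts of the weak duality hypotheses in [20]. Suprema preserve quasiconvexity and infima preserve quasiconcavity, so $\lambda^TK$ in (4.3) is a Sion kernel. Theorems 4.1 and 4.2 apply with $p=1$.

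(ii) With $C_i=\{0\}$ and $D_i=\{0\}$, the theorems give approximations to programs of the Mond–Weir [13] and Weir–Mond [18] types whose weighted kernel is merely quasiconvex-quasiconcave. Taking the $C_i$ and $D_i$ to be possibly degenerate ellipsoids centered at the origin covers the square root terms of [3] under the same assumption.

(iii) The function $g$ of Theorem 3.2 satisfies the two-sided Polyak–Łojasiewicz inequalities of [19] on every compact set, with a constant depending on that set. Indeed, by (2.3) and Lemma 2.4, $g(\cdot,y)$ has exactly one critical point $\hat x(y)$, and this point is a nondegenerate global minimizer. The implicit function theorem shows that $\hat x$ is smooth. Near its graph, both $|\nabla_xg|^2$ and $g(x,y)-g(\hat x(y),y)$ are comparable to $|x-\hat x(y)|^2$. Away from the graph, $\nabla_xg$ does not vanish. Compactness gives
$$|\nabla_xg(x,y)|^2\ge\mu\Big(g(x,y)-\min g(\cdot,y)\Big)$$
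for some $\mu>0$. The same argument applies in $y$.
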